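# From Variance to Tails: A Criterion for Kernel Rescaling in Shallow Bayesian Networks Beyond Standard Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaling theories describe a trained Bayesian network by one scalar that multiplies its kernel. For linear networks they give the correct mean output even when feature learning is strong. This work asks when they remain correct for non-linear networks. We consider one hidden layer with an odd, bounded, smooth activation, a width $N$ proportional to the sample size, readout variance $N^{-\gamma}$ with $1<\gamma<3$, and nearly orthogonal inputs with a bounded Gram matrix. We prove that in this whole range, which includes mean-field scaling, the posterior mean is asymptotically a minimum-norm interpolant for a single norm: the dual of the sub-Gaussian norm of the hidden units. Kernel rescaling replaces the sub-Gaussian norm by a standard deviation. It gives the correct leading-order log-evidence if and only if one explicit random variable is asymptotically strictly sub-Gaussian. Under margin and delocalization conditions it also gives the correct test predictor. For spherical inputs and odd polynomial teachers, we show that sigmoid networks meet these conditions at small load. For erf networks and the teacher $z+\epsilon\,\mathrm{He}_3(z)$, we obtain in closed form, as $\epsilon\to0$, the load at which rescaling fails and the cubic component begins to be learned.

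## 1 Introduction

Feature learning (FL) lets neural networks outperform the Gaussian processes to which they reduce at infinite width. For Bayesian networks it has two competing descriptions. Rescaling theories keep the infinite-width kernel and multiply it by a data-dependent scalar (Li & Sompolinsky, 2021; Pacelli et al., 2023). Adaptive theories let the kernel change along directions selected by the task (Seroussi et al., 2023; Lauditi et al., 2025).

Rubin et al. (2025a) placed both in one family of models, with readout variance $N^{-\gamma}$ between standard scaling ($\gamma=1$) and mean-field scaling ($\gamma=2$). For linear networks they explained why the two descriptions give the same mean output. Their non-linear experiments point in two directions. An erf network in mean-field scaling follows a rescaled kernel on a linearly separable task. Yet an erf network in standard scaling learns a cubic component that a rescaled kernel misses. Their analysis uses a different uncontrolled approximation in each case, and so leaves open what decides between them.

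We answer this question for $1<\gamma<3$. All results concern one hidden layer, an odd, bounded, smooth activation, and the proportional limit of Section 3. Our contributions are:

- **One variational problem for all these scalings.** The log-evidence and the posterior mean are governed by minimum-norm interpolation for the dual of the sub-Gaussian norm. This problem does not depend on $\gamma$, the width, the ridge or the readout variance (Theorem 1).
- **A criterion for rescaling.** Rescaling gives the leading-order log-evidence exactly when one explicit random variable is asymptotically strictly sub-Gaussian. For delocalized kernel coefficients, a margin in this condition makes the rescaled test predictor exact. A violation instead produces a condensate of order $N^{(\gamma-1)/2}$ neurons (Theorem 2).
- **Both cases occur.** Take spherical inputs and an odd polynomial teacher. Sigmoid networks are exactly rescaled at small load, while activations with positive excess kurtosis are not. Erf networks learn the teacher with a sample size linear in the dimension (Theorem 3).
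- **A sharp threshold.** For erf networks and a linear teacher with a cubic term of size $\epsilon\to0$, the transition occurs at an explicit load of order $1/|\epsilon|$. The constant depends strongly on the sign of $\epsilon$ (Theorem 4).

## 2 Related works

Rescaling was derived for linear networks by Li & Sompolinsky (2021), and exact results for such networks were proved by Hanin & Zlokapa (2023). Pacelli et al. (2023) extended it to non-linear networks by treating a projection of the hidden activations as Gaussian. Theorem 2 identifies the property of this projection that is needed for $\gamma>1$. Camilli et al. (2025) prove a reduction to linear models in the proportional limit when the teacher is drawn from the student's prior. We assume no such match.

The closest work is the two-fluid theory of Baglioni et al. (2026). Using approximate closures and replicas at $\gamma=1$, they find that finitely many neurons condense beyond a critical load. They attribute this to non-Gaussian tails and leave the approach to mean-field scaling open. At $\gamma=3$, van Meegen & Sompolinsky (2025) find codes that involve a finite fraction of the neurons. Our condensate size interpolates between these two cases.

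Rubin et al. (2024) predicted a specialization transition for the linear-plus-cubic teacher. Rubin et al. (2025b) estimate the number of specialized neurons by balancing readout cost against alignment cost. The same balance underlies our construction in Appendix B. Large-deviation descriptions of wide networks were developed by Papagiannouli et al. (2026), and learnability in mean-field scaling was studied by Vaintrob & Hänni (2026).

Our norm is an entropic relative of the variation norm of Bach (2017). The duality between sub-Gaussian bounds and relative entropy is due to Bobkov & Götze (1999). Comparison with a product measure is standard for mean-field networks (Nitanda, 2024). In our limit its error is as large as the main term, so we add a second group of neurons that cancels it.

## 3 Network model and proportional limit

We study the network
$$
f(x)=\sqrt{g_w}\,N^{-\gamma/2}\sum_{n=1}^N w_n\,\phi(v_n\cdot\xi),\qquad \xi=x/\sqrt D,
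$$
with independent priors $w_n\sim\mathcal N(0,1)$ and $v_n\sim\mathcal N(0,I_D)$. The read-in variance $g_v$ is absorbed into $\phi$. The training set is $(x_i,y_i)_{i\le P}$, and the likelihood is Gaussian with variance $\kappa=\kappa_0N^{1-\gamma}$. This is the model of Rubin et al. (2025a). We write $p(y)$ for the evidence and $\langle f\rangle$ for the posterior mean.

**Assumption 1.** The activation $\phi$ is odd, bounded and not identically zero, with three bounded continuous derivatives.

**Assumption 2.** The parameters $\gamma\in(1,3)$, $g_w$ and $\kappa_0$ are fixed, and $N\asymp P\to\infty$. The inputs satisfy $|x_i|^2=D$. The Gram matrix $\Sigma_{ij}=\xi_i\cdot\xi_j$ and the labels satisfy
$$
\|\Sigma\|_{\rm op}=O(1),\qquad \max_{i\ne j}|\Sigma_{ij}|\to0,\qquad |y|^2\asymp P,\qquad |y|_\infty=P^{o(1)}.
$$

The data need not be random. The infinite-width kernel is $K(x,x')=\mathbb E\,\phi(v\cdot\xi)\phi(v\cdot\xi')$, and $K$ also denotes its matrix on the training set. For $h\sim\mathcal N(0,1)$, put $c_1=\mathbb E\phi'(h)$ and $c_*^2=\mathbb E\phi(h)^2-c_1^2>0$.

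## 4 A single variational problem across scaling regimes

For an odd function $F$ of $v\sim\mathcal N(0,I_D)$, define
$$
\Lambda(F)=\ln\mathbb E\,e^{F},\qquad \tau(F)^2=\sup_{\lambda>0}\frac{2\Lambda(\lambda F)}{\lambda^2}.
$$
The quantity $\tau$ is the sub-Gaussian norm, and $\tau(F)^2\ge\operatorname{Var}F$. When equality holds, $F$ is called *strictly sub-Gaussian*.

For $s\in\mathbb R^P$ let $F_s(v)=\sum_i s_i\phi(v\cdot\xi_i)$. For a finite signed measure $s$ on the input sphere, let $F_s(v)=\int\phi(v\cdot\xi)\,ds$. The dual norms of a label vector and of a function are
$$
\|y\|_*=\sup\{s\cdot y:\tau(F_s)\le1\},\qquad \|f\|_*=\sup\Big\{\int f\,ds:\tau(F_s)\le1\Big\}.
$$
By the Hahn–Banach theorem, $\|y\|_*$ is the smallest norm of a function that interpolates the data.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
-\ln p(y)=(1+o(1))\,\frac{N^{\gamma/2}}{\sqrt{g_w}}\,\|y\|_* .
$$
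*The posterior mean is asymptotically a minimum-norm interpolant:*
$$
|\langle f\rangle(X)-y|=o(|y|),\qquad \|\langle f\rangle\|_*=(1+o(1))\|y\|_*.
$$

The proof is in Appendix B. The idea is that giving a neuron readout $w$ and read-in law $\mu$ costs about $w^2/2+\mathrm{KL}(\mu)$. At the best balance this equals $|w|\sqrt{2\,\mathrm{KL}(\mu)}$, which is linear in the neuron's output. The exponent $\gamma$ therefore sets how many neurons are recruited, but not what they optimize.

## 5 Kernel rescaling as the strictly sub-Gaussian case

Rescaling theory treats $f(X)$, given $Q=|w|^2/N$, as Gaussian with covariance $g_wN^{1-\gamma}QK$. Write $\|y\|_K=(y^\top K^{-1}y)^{1/2}$. To leading order, the action of that theory is
$$
\frac{NQ}{2}+\frac{N^{\gamma-1}\|y\|_K^2}{2g_wQ}.
$$
Its minimum is $N^{\gamma/2}\|y\|_K/\sqrt{g_w}$. The minimizer diverges, so the effective ridge vanishes and the predictor is $f_K(x)=K(x,X)K^{-1}y$. Compared with Theorem 1, rescaling thus replaces $\tau(F_s)$ by the standard deviation of $F_s$.

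This replacement matters for only one vector. Put
$$
s^y=K^{-1}y/\|y\|_K,\qquad F^y=F_{s^y},
$$
so that $\operatorname{Var}F^y=1$. We use two conditions.

- *Delocalization:* $\lim_{L\to\infty}\limsup_P\sum_i(s^y_i)^2\,\mathbf 1\{|s^y_i|>L/\sqrt P\}=0$.
- *Margin:* for every $\eta>0$ there is $c>0$ such that, for large $P$, $\Lambda(\lambda F^y)\le(1-c)\lambda^2/2$ whenever $\lambda^2\ge\eta P$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *There is $c>0$ such that, for large $P$,*
$$
c\,(\tau(F^y)-1)^2\le1-\frac{\|y\|_*}{\|y\|_K}\le\tau(F^y)-1 .
$$
*Hence rescaling gives the leading-order log-evidence if and only if $\tau(F^y)\to1$.*

2. *Assume delocalization and margin. Let $\nu$ be a test distribution on the sphere with $\sup_{|e|=1}\int(\xi\cdot e)^4d\nu=O(P^{-2})$, such as the uniform one. Then $\tau(F^y)\to1$ and $\int(\langle f\rangle-f_K)^2d\nu\to0$. For each $\eta>0$, the neurons with $w_n^2\ge\eta P$ carry a vanishing fraction of $\langle|w|^2\rangle$.*

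3. *Assume delocalization and $\liminf\tau(F^y)>1$. Then, for some $\eta>0$, the neurons with $w_n^2\ge\eta P$ carry a non-vanishing fraction of $\langle|w|^2\rangle$. Their expected number is of order $N^{(\gamma-1)/2}$.*

We call case 2 the *rescaled phase* and case 3 the *condensed phase*. For a linear activation $F^y$ is Gaussian, and so always strictly sub-Gaussian. A non-linear network does not need this much. Its variable $F^y$ may be far from Gaussian in the tails, provided that they are lighter.

## 6 Feature learning emerges at finite load

Let the $x_i$ be independent and uniform on the sphere, with load $P/D\to\alpha\in(0,\infty)$. The teacher is $y=y_*(z)$ with $z=\Theta x$. Here $\Theta$ has a fixed number of orthonormal rows, and $y_*$ is a fixed non-zero odd polynomial. We keep Assumption 1, $N\asymp P$ and $1<\gamma<3$. Statements hold in probability as $D\to\infty$.

### Small and large load

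**Theorem 3.**

1. *If $\phi$ is non-decreasing and concave on $[0,\infty)$, as erf and tanh are, the network is in the rescaled phase for all sufficiently small $\alpha>0$.*
2. *If $\mathbb E\phi(h)^4>3(\mathbb E\phi(h)^2)^2$, it is in the condensed phase for all sufficiently small $\alpha>0$.*
3. *If $\phi(h)=\operatorname{erf}(\sqrt{g_v}\,h)$, then for every $\delta>0$,*
$$
\lim_{\alpha\to\infty}\limsup_{D\to\infty}\ \mathbb P\big(\mathbb E_x|\langle f\rangle(x)-y_*(\Theta x)|>\delta\big)=0 .
$$

In part 1 the load is fixed, and the error of the rescaled predictor tends to zero. Rescaling is therefore exact on an interval of loads, including in mean-field scaling.

### A weakly non-linear teacher

Take $\phi(h)=\operatorname{erf}(\sqrt{g_v}\,h)$ and $y_*(z)=z+\epsilon\,\mathrm{He}_3(z)$, where $\mathrm{He}_3(z)=z^3-3z$. Rubin et al. (2025a) simulated a teacher of this form at $\gamma=1$. Following them, we measure the learnability of the cubic component,
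$$
\mathcal L_3=\mathbb E_x[\mathrm{He}_3(z)\langle f\rangle(x)]/(6\epsilon).
$$
Define
$$
k=\frac{g_v}{1+2g_v},\qquad b=\frac{c_*^2}{c_1^2}=\frac{\arcsin 2k}{2k}-1,\qquad Y(r)=\frac{1-2k}{1-r}-\frac{2k\ln(1-r)}{r},
$$
$$
a_-=\frac{b(1-k)}2,\qquad a_+=b\min_{0<r<1}\frac{1+\sqrt{Y(r)}}{r}.
$$

**Theorem 4.** *Fix $a\neq0$ and let $\epsilon=a/\alpha$. For all sufficiently large $\alpha$:*

1. *If $-a_-<a<a_+$, the network is in the rescaled phase and $\mathcal L_3\to0$.*
2. *If $a<-a_-$ or $a>a_+$, the network is in the condensed phase, and $\mathcal L_3\ge c$ for some $c>0$ independent of $D$.*

For $g_v=1$ and $\epsilon\to0$, the threshold is
$$
P\approx0.0315\,D/|\epsilon|\quad(\epsilon<0),\qquad P\approx0.32\,D/\epsilon\quad(\epsilon>0).
$$
The sign matters because an erf unit that aligns with the teacher produces a negative cubic term along with its linear one. The proofs are in Appendix C.

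## 7 Discussion

Under our assumptions, the scalings $1<\gamma<3$ share one variational problem and one criterion for rescaling. They differ in the size of the condensate, which is of order $\sqrt N$ in mean-field scaling. Rescaling and adaptation describe two phases of the same network. What separates them is whether the moment-generating function of $F^y$ stays below that of a Gaussian with the same variance.

**Outlook.** In the condensed phase we characterize the predictor variationally. We do not prove that its test predictions have a unique limit, and we give no closed-form learning curve. We also do not locate the phase boundary at intermediate loads. The endpoints $\gamma=1$ and $\gamma=3$, ReLU activations, and Gram matrices with diverging eigenvalues are outside our assumptions. The posterior covariance and the time needed to reach equilibrium are natural next questions.

## Appendix A: Gaussian estimates

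Functions $F$ are odd and bounded, with bounded first and second derivatives. $\mathrm{KL}(\mu)$ is relative entropy with respect to the standard Gaussian. Constants $c,C>0$ may change from line to line.

### A.1 Standard facts

The Gibbs principle and its consequence are
$$
\Lambda(F)=\sup_\mu\{\mathbb E_\mu F-\mathrm{KL}(\mu)\},\qquad \mathbb E_\mu F\le\tau(F)\sqrt{2\,\mathrm{KL}(\mu)}. \tag{1}
$$
The functional $\tau$ is a norm (Buldygin & Kozachenko, 2000), and Gaussian concentration gives $\tau(F)\le\sup|\nabla F|$. Hölder's inequality gives, for $0<\eta<1$,
$$
\Lambda(F+G)\le(1-\eta)\Lambda\big(F/(1-\eta)\big)+\eta\Lambda(G/\eta). \tag{2}
$$

Let $(B_u)_{u\le1}$ be a Brownian motion in $\mathbb R^D$, and let $\mathbb E_u$ denote conditioning on its past up to time $u$. For an adapted drift $d$, put $U_u=\int_0^ud_{u'}\,du'$. Then
$$
\Lambda(F)=\sup_d\ \mathbb E\Big[F(B_1+U_1)-\tfrac12\int_0^1|d_u|^2du\Big]. \tag{3}
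$$
For the optimal (Föllmer) drift, $B_1+U_1$ has the Gaussian law tilted by $e^F$, and $d_u=\mathbb E_u\nabla F(B_1+U_1)$ (Boué & Dupuis, 1998; Lehec, 2013). The Clark–Ocone formula gives
$$
\operatorname{Cov}(F,G)=\int_0^1\mathbb E\big[\mathbb E_u\nabla F(B_1)\cdot\mathbb E_u\nabla G(B_1)\big]du. \tag{4}
$$

Since $\phi$ is odd, its Hermite expansion gives $K=c_1^2\Sigma+c_*^2I+E$, where $E_{ii}=0$ and $|E_{ij}|\le c_*^2|\Sigma_{ij}|^3$. Because $\sum_j\Sigma_{ij}^2\le\|\Sigma\|_{\rm op}$, the absolute row sums of $E$ are $o(1)$. For large $P$ it follows that
$$
c|s|\le(s^\top Ks)^{1/2}\le\tau(F_s)\le C|s|,\qquad \|\nabla^2F_s\|_{\rm op}\le C|s|_\infty. \tag{5}
$$

### A.2 Weak and strong fields

**Lemma 5.** *If $\|\nabla^2F\|_{\rm op}\le\eta<1$ everywhere, then*
$$
\frac{\operatorname{Var}F}{2(1+\eta)}\le\Lambda(F)\le\frac{\operatorname{Var}F}{2(1-\eta)}.
$$

*Proof.* By Taylor's theorem, $\mathbb EF(B_1+U_1)$ differs from $\mathbb E\int\mathbb E_u\nabla F(B_1)\cdot d_u\,du$ by at most $\frac\eta2\mathbb E\int|d_u|^2du$. Insert this in (3), optimize over $d$, and use (4). ∎

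**Lemma 6.** *Let $H(t)=\sum_i\min(t_i^2,|t_i|)$. For large $P$, $\Lambda(F_t)\ge cH(t)$ for all $t\in\mathbb R^P$. Moreover, there is $c_0>0$ such that each $m\in\mathbb R^P$ with $|m|_\infty\le c_0$ equals*
$$
m(\mu):=\big(\mathbb E_\mu\phi(v\cdot\xi_i)\big)_i
$$
*for some $\mu$ with $\mathrm{KL}(\mu)\le C|m|^2$.*

*Proof.* Let $\bar t$ be $t$ clipped to $[-1,1]$, so that $t\cdot\bar t=H(t)\ge|\bar t|^2$. Put $h_i=B_1\cdot\xi_i$, and use in (3) the drift
$$
d_u=\delta\sum_j\bar t_j\big(\mathbb E_u\phi'(h_j)-c_1\big)\xi_j .
$$
By the Poincaré inequality, the covariance matrix of $(\mathbb E_u\phi'(h_j))_j$ has bounded norm. So does its entrywise product with $\Sigma$. Hence
$$
\mathbb E|d_u|^2\le C\delta^2|\bar t|^2,\qquad \mathbb E(\xi_i\cdot U_1)^2\le C\delta^2\sum_j\Sigma_{ij}^2|\bar t_j|.
$$
By (4), $\mathbb E[\phi'(h_i)\,\xi_i\cdot U_1]=\delta\big((K-c_1^2\Sigma)\bar t\big)_i$. Taylor's theorem now yields
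$$
\Lambda(F_t)\ge\delta c_*^2H(t)-\sum_{ij}|t_i|\big(\delta|E_{ij}|+C\delta^2\Sigma_{ij}^2\big)|\bar t_j|-C\delta^2H(t).
$$
Let $W$ be symmetric and non-negative with row sums at most $\omega$. Treating $|t_i|>1$ and $|t_i|\le1$ separately gives $\sum_{ij}|t_i|W_{ij}|\bar t_j|\le2\omega H(t)$. A small fixed $\delta$ therefore proves the first claim.

For $|m|_\infty\le c/2$, the function $\Lambda(F_t)-t\cdot m$ is strictly convex and coercive. The tilted law at its minimizer has mean vector $m$. Its entropy is $t\cdot m-\Lambda(F_t)\le|m|^2/(4c)$. ∎

### A.3 Removing the cutoff scale

The next lemma is the reason that $\gamma$ drops out.

**Lemma 7.** *Let $\mathcal B_R=\{s:\Lambda(\lambda F_s)\le\lambda^2/2\text{ for all }\lambda\ge R\}$. If $R|y|_\infty=o(\sqrt P)$, then $\mathcal B_R$ is bounded and*
$$
\sup_{s\in\mathcal B_R}s\cdot y\le(1+o(1))\|y\|_*.
$$

*Proof.* For $s\in\mathcal B_R$, Lemma 6 applied to $Rs$ gives $\sum_i\min(s_i^2,|s_i|/R)\le C$. This proves boundedness.

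Fix a large integer $J$ and put $\theta_j=J^{-2j}/R$. For some $j\in\{0,\dots,J-1\}$, the entries with $\theta_{j+1}<|s_i|\le\theta_j$ have squared norm at most $C/J$. Split $s$ into the entries above, inside and below this band:
$$
s=s^++s^0+s^-,\qquad |s^+|_1\le C/\theta_j,\qquad |s^0|\le C/\sqrt J,\qquad |s^-|_\infty\le\theta_{j+1}.
$$

Let $\lambda_0=J/\theta_j\ge R$. For $\lambda\ge\lambda_0$ we have $|\lambda F_{s^+}|\le C\lambda^2/J$, since $\phi$ is bounded. Using (2) with $\eta=J^{-1/2}$ to remove $s^0$ gives
$$
\Lambda(\lambda F_{s^-})\le(1+C/\sqrt J)\,\lambda^2/2\qquad(\lambda\ge\lambda_0).
$$
For $\lambda\le\lambda_0$ we have $\lambda|s^-|_\infty\le1/J$. By (5) and Lemma 5, the ratio $\Lambda(\lambda F_{s^-})/\lambda^2$ is constant on $(0,\lambda_0]$ up to a factor $1+O(1/J)$. Thus $\tau(F_{s^-})\le1+C/\sqrt J$, and
$$
s\cdot y\le(1+C/\sqrt J)\|y\|_*+C|y|/\sqrt J+CJ^{2J}R|y|_\infty .
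$$
By (5), $\|y\|_*\asymp|y|\asymp\sqrt P$. Let $P\to\infty$ and then $J\to\infty$. ∎

## Appendix B: Evidence and predictor

### B.1 Proof of Theorem 1

Put $A=\sqrt{g_w}N^{1-\gamma/2}$ and define
$$
\tilde y=y/A,\qquad \tilde f=f/A=\frac1N\sum_nw_n\phi(v_n\cdot\xi),\qquad Q_*=\|\tilde y\|_*\asymp N^{(\gamma-1)/2}.
$$
By the Gibbs principle, $-\ln p(y)=N\mathcal F+O(P\ln N)$, where
$$
\mathcal F=\min_\Pi\Big\{\frac{g_w}{2\kappa_0}\mathbb E_\Pi|\tilde y-\tilde f(X)|^2+\frac1N\mathrm{KL}(\Pi)\Big\}.
$$
The minimum runs over laws of all parameters and is attained by the posterior. We show that $\mathcal F=(1+o(1))Q_*$.

**Decomposing the labels.** Let $R=2\sqrt{Q_*}$. Since $\gamma<3$, we have $R|y|_\infty=o(\sqrt P)$. Consider the symmetric set
$$
\mathcal A=\{m(\mu)/\lambda:\ \lambda\ge R,\ \mathrm{KL}(\mu)\le\lambda^2/2\}.
$$
If $s$ lies in its polar, then $s\cdot m(\mu)\le\max(R,\sqrt{2\,\mathrm{KL}(\mu)})$ for all $\mu$. By (1), $\Lambda(\lambda F_s)\le\max(\lambda R,\lambda^2/2)$, so $s\in\mathcal B_{2R}$.

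The polar is therefore bounded, and $0$ is interior to the convex hull of $\mathcal A$. Lemma 7 and the bipolar theorem give a finite convex combination
$$
\tilde y=Q'\sum_l\pi_l\,\frac{m(\mu_l)}{\lambda_l},\qquad Q'\le(1+o(1))Q_*,\qquad \lambda_l\ge R,\qquad \mathrm{KL}(\mu_l)\le\frac{\lambda_l^2}2 .
$$

**First group of neurons.** Draw $N_1=\lceil N/2\rceil$ neurons independently. With probability $p_l=(N/N_1)Q'\pi_l/\lambda_l^2$, a neuron has law $\mathcal N(\lambda_l,1)\otimes\mu_l$. Otherwise it follows the prior. This is possible because $\sum_lp_l\le2Q'/R^2\le1$.

By convexity, the group has relative entropy at most $N_1\sum_lp_l\lambda_l^2=NQ'$. Its mean contribution to $\tilde f(X)$ is $\tilde y$, and each neuron has $\mathbb Ew^2\le CQ_*$. Let $e$ be $\tilde y$ minus the group's actual contribution. Independence gives the first bound below. Symmetrization and the sub-Gaussian maximal inequality give the second:
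$$
\mathbb E|e|^2\le CQ_*,\qquad \mathbb E|e|_\infty^2\le CQ_*\ln P/N .
$$

**Second group.** The remaining $N_2$ neurons cancel $e$. Given $e$, put $\lambda=Q_*^{1/4}+3|e|_\infty/c_0$. Draw these neurons independently from $\mathcal N(\lambda,1)\otimes\mu$, where Lemma 6 provides $\mu$ with $m(\mu)=Ne/(N_2\lambda)$. The expected entropy per neuron is at most
$$
\mathbb E\big[\lambda^2/2+C|e|^2/\lambda^2\big]=o(Q_*).
$$
The total output now has conditional mean $\tilde y$, and
$$
\mathbb E|\tilde y-\tilde f(X)|^2\le C(P/N)(1+\mathbb E\lambda^2)=o(Q_*).
$$
The chain rule for entropy gives $\mathcal F\le(1+o(1))Q_*$.

**Lower bound.** Let $\rho$ be the posterior law of one neuron, and let $\mu_w$ be the conditional law of $v$ given $w$. Put $Q=\mathbb E_\rho w^2$ and $S=\mathbb E_\rho\mathrm{KL}(\mu_w)$. We use Jensen's inequality, superadditivity of relative entropy, and the maximal entropy of the Gaussian at fixed second moment. Together they give
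$$
\mathcal F\ge\frac{g_w}{2\kappa_0}|\tilde y-\langle\tilde f\rangle(X)|^2+S+\frac{Q-1-\ln Q}2 .
$$
With the upper bound, this yields $|\tilde y-\langle\tilde f\rangle(X)|=O(\sqrt{Q_*})$ and $S+Q/2\le(1+o(1))Q_*$.

For any signed measure $s$ we have $\int\langle\tilde f\rangle ds=\mathbb E_\rho[wF_s]$. By (1) and Cauchy–Schwarz, this is at most $\tau(F_s)\sqrt{2SQ}$. Therefore
$$
(1-o(1))Q_*\le\|\langle\tilde f\rangle\|_*\le\sqrt{2SQ}\le S+Q/2\le(1+o(1))Q_* .
$$
This proves the theorem. Near-equality in the third inequality also gives
$$
Q=(1+o(1))Q_*,\qquad S=(\tfrac12+o(1))Q_*. \qquad∎ \tag{6}
$$

### B.2 Proof of Theorem 2

**Part 1.** The vector $s^y/\tau(F^y)$ is admissible in the definition of $\|y\|_*$, which gives the upper bound. If $s$ is a maximizer, then $s^\top Ks\le1$, so
$$
(s-s^y)^\top K(s-s^y)\le2\big(1-\|y\|_*/\|y\|_K\big).
$$
Since $\tau(F^y)-1\le\tau(F_{s-s^y})$, the lower bound follows from (5).

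**Preliminaries for parts 2 and 3.** By (1),
$$
\mathbb E_\rho[wF]\le S+\mathbb E_\rho\Lambda(wF). \tag{7}
$$
Approximate interpolation gives $\mathbb E_\rho[wF^y]=\|y\|_K/A+o(Q_*)$.

Let $G$ satisfy $|\nabla G|\le C$ and $\|\nabla^2G\|_{\rm op}\le C/\sqrt P$, and let $|\vartheta|\le1$. Use (2) and delocalization to remove the entries of $s^y$ larger than $\eta^{-1/4}/\sqrt P$. Apply Lemma 5 to what remains. For large $P$ this gives
$$
\Lambda\big(\lambda(F^y+\vartheta G)\big)\le\frac{\lambda^2}2\big(\operatorname{Var}(F^y+\vartheta G)+\omega(\eta)\big)\qquad(\lambda^2\le\eta P), \tag{8}
$$
where $\omega(\eta)\to0$ as $\eta\to0$.

**Part 2.** The margin and (8) with $\vartheta=0$ imply $\tau(F^y)\to1$. Hence $\mathbb E_\rho[wF^y]=(1+o(1))Q_*$. Put $T_\eta=\mathbb E_\rho[w^2;\,w^2\ge\eta P]$. By (6), (7) and the margin,
$$
(1-o(1))Q_*\le(1+o(1))Q_*-cT_\eta/2.
$$
Thus $T_\eta=o(Q_*)$, which is the claim about the readouts.

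For $\psi$ of unit norm in $L^2(\nu)$, take $G=\sqrt P\int\psi\,\phi(v\cdot\xi)\,d\nu$. The moment condition on $\nu$ gives the derivative bounds required in (8), uniformly in $\psi$. Apply (7) to $F^y+\vartheta G$. Use (8) where $w^2\le\eta P$, and the bound $\tau(F^y+\vartheta G)\le C$ elsewhere. Subtracting $\mathbb E_\rho[wF^y]$ leaves
$$
\vartheta\,\mathbb E_\rho[wG]/Q_*\le\vartheta\operatorname{Cov}(F^y,G)+C\vartheta^2+\omega(\eta)+o(1).
$$
Let $P\to\infty$, then $\eta\to0$, then $\vartheta\to0$ from either side. We obtain $\mathbb E_\rho[wG]=Q_*(\operatorname{Cov}(F^y,G)+o(1))$. Multiplying by $A/\sqrt P$ turns this into $\int\psi\langle f\rangle d\nu=\int\psi f_Kd\nu+o(1)$, uniformly in $\psi$.

**Part 3.** By part 1, $\mathbb E_\rho[wF^y]\ge(1+c)Q_*$. Since $|F^y|\le C\sqrt P$, we have $\Lambda(wF^y)\le w^2/2$ for $w^2\ge P/\eta$ when $\eta$ is small. Equations (6)–(8) then force
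$$
\mathbb E_\rho[w^2;\ \eta P\le w^2\le P/\eta]\ge cQ_*
$$
for a small fixed $\eta$. Together with $Q\sim Q_*$, this gives $N\rho(w^2\ge\eta P)\asymp NQ_*/P\asymp N^{(\gamma-1)/2}$. ∎

## Appendix C: Teacher–student tasks

We study the excess
$$
\Xi(F)=\Lambda(F)-\tfrac12\operatorname{Var}F,
$$
and write $\chi(t)=\Xi(t\phi(h))$ for a single unit. The margin in the rescaled phase is quartic in the field, so all errors must be controlled to fourth order.

In this appendix $C$ does not depend on $\alpha$, while $o(1)$ refers to $D\to\infty$ at fixed $\alpha$. Estimates on the data hold with probability tending to one. This includes Assumption 2, so Theorems 1 and 2 apply along almost surely convergent subsequences.

For the Föllmer drift of $F$ we write
$$
U=U^0+U^1,\qquad U^0_u=\int_0^u\mathbb E_{u'}\nabla F(B_1)\,du'.
$$
Since $\nabla F$ is even, $U^0$ is unchanged under $B\mapsto-B$. By Jensen's inequality,
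$$
\|U^1_u\|_{L^2}\le\|\nabla F(B_1+U_1)-\nabla F(B_1)\|_{L^2}. \tag{9}
$$

### C.1 Stability of the excess

Let $\nu$ be a finite measure on a family of unit vectors $\xi$, with $\int\xi\xi^\top d\nu\preceq I$. For $F=\int T\phi(v\cdot\xi)d\nu$, put
$$
\bar\xi=\int T\xi\,d\nu,\qquad [F]=|T|_4+|\xi\cdot\bar\xi|_4 .
$$
Here $|\cdot|_p$ is the $L^p(\nu)$ norm, which also averages over $B$ for random quantities.

**Lemma 8.** *For two such functions $F$ and $G$,*
$$
|\Xi(F+G)-\Xi(F)|\le C\,[G]\,([F]+[G])^3,
$$
*where $C$ depends only on $\phi$.*

*Proof.* Write $L=[F]$ and $L'=[G]$. It suffices to bound the derivative of $\Xi$ at $F$ in the direction $G$ by $CL'L^3$.

*The free drift.* The variable $\xi\cdot\nabla F(B_1)$ has mean $c_1\xi\cdot\bar\xi$. Its squared Lipschitz constant is at most $C\int T(\xi')^2(\xi\cdot\xi')^2d\nu(\xi')$. Since $\int(\xi\cdot\xi')^2d\nu(\xi')\le1$, Gaussian concentration and Cauchy–Schwarz give $|\xi\cdot\nabla F(B_1)|_4\le CL$. Hence also $|\xi\cdot U^0_u|_4\le CL$.

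*The correction.* Let $d$ be the right side of (9). We have $|\min(|\xi\cdot U^1_u|,1)|_4\le|\xi\cdot U_u^1|_2^{1/2}\le\sqrt d$. Since $\phi'$ is bounded and Lipschitz,
$$
d\le C\,\big|T\min(|\xi\cdot U_1|,1)\big|_2\le CL(L+\sqrt d).
$$
Thus $d\le CL^2$.

*The derivative.* Let $G_u$ be $G$ smoothed by Gaussian noise of variance $1-u$. It has the same form as $G$, with a smoothed odd activation that obeys the same derivative bounds. By Itô's formula and (4), the derivative of $\Xi$ is
$$
\int_0^1\mathbb E\big[\nabla G_u(B_u+U_u)\cdot\nabla F(B_1+U_1)-\nabla G_u(B_u)\cdot\nabla F(B_1)\big]du .
$$
Write the integrand as $a'\cdot\Delta+\Delta'\cdot a+\Delta'\cdot\Delta$. Here $a=\nabla F(B_1)$ and $a'=\nabla G_u(B_u)$, and $\Delta,\Delta'$ are their changes under the drift. The estimates above give $\|\Delta\|_{L^2}\le CL^2$ and $\|\Delta'\|_{L^2}\le CL'L$. This bounds the last term.

For the first term, put $h=\xi\cdot B_1$, so that
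$$
a'\cdot\Delta=\int T\,(\xi\cdot a')\big[\phi'(h+\xi\cdot U_1)-\phi'(h)\big]d\nu .
$$
The bracket equals $\phi''(h)\,\xi\cdot U^0_1$ plus a remainder of size at most $C((\xi\cdot U_1^0)^2+|\xi\cdot U_1^1|)$. The linear part gives an odd functional of $B$, so its mean is zero. The remainder has $L^2$ norm at most $CL^2$. Its contribution is therefore at most $C|T|_4|\xi\cdot a'|_4L^2\le CL'L^3$. The term $\Delta'\cdot a$ is bounded in the same way. ∎

### C.2 Replacing samples by their mean

Put $\bar\alpha=\max(1,\alpha)$. The next lemma uses Lindeberg's replacement method.

**Lemma 9.** *Let $(t_i,\xi_i)$ be i.i.d., with $\xi_i$ uniform on the unit sphere and $|t_i|\le\ell\le\ell_0$. Put $f_i=t_i\phi(v\cdot\xi_i)$ and $\bar f=\mathbb E_{t,\xi}f_1$. Let $H_0$ be deterministic, with $|\nabla H_0|\le\ell\sqrt{P\bar\alpha}$ and $\|\nabla^2H_0\|_{\rm op}\le\ell\bar\alpha$. Then, with $C=C(\phi,\ell_0)$,*
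$$
\Big|\Xi\Big(H_0+\sum_if_i\Big)-\Xi(H_0+P\bar f)-P\,\mathbb E\chi(t_1)\Big|\le\big(C\ell^4\sqrt\alpha\,\bar\alpha^{3/2}+o(1)\big)P .
$$

*Proof.* Let $H=H_0+\sum_{j<i}f_j+(P-i)\bar f$, and let $\mathbb E_H$ be expectation under the tilt $e^H$. Put $\sigma=\bar\alpha+\|\Sigma\|_{\rm op}$. The usual bound on random matrices gives $\mathbb E\sigma^{3/2}\le C\bar\alpha^{3/2}$.

We have $|\nabla H|\le C\ell\sqrt{P\sigma}$ and $\|\nabla^2H\|_{\rm op}\le C\ell\sigma$. Consider the Föllmer drift of $H$ at time $1$. Averaging over $B$ and the independent vector $\xi_i$, and using (9), gives
$$
\mathbb E(\xi_i\cdot U)^2+\mathbb E(\xi_i\cdot U^0)^2\le C\ell^2\alpha\sigma,\qquad \mathbb E|\xi_i\cdot U^1|\le C\ell^2\sqrt\alpha\,\sigma^{3/2}. \tag{10}
$$

For any $f$,
$$
\Xi(H+f)-\Xi(H)=\big[\mathbb E_Hf-\operatorname{Cov}(H,f)\big]+\big[\ln\mathbb E_He^f-\mathbb E_Hf-\tfrac12\operatorname{Var}f\big].
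$$
The first bracket is linear in $f$, so it has the same mean for $f_i$ and $\bar f$.

The function $\bar f$ is bounded, odd and $C\ell/\sqrt D$-Lipschitz. Its second bracket is therefore at most $C(\mathbb E_H\bar f^2+\operatorname{Var}\bar f)\le C(\ell^2/D+\ell^4\alpha\sigma)$ in absolute value.

For $f_i$, let $m_j=(\mathbb E_H-\mathbb E)\phi(v\cdot\xi_i)^j$. The function $e^{t\phi}-1-t\phi-t^2\phi^2/2$ is $C|t|^3$-Lipschitz. Expanding the logarithm shows that the second bracket differs from $\chi(t_i)$ by at most
$$
C\big(\ell^2m_1^2+\ell^2|m_2|+\ell^3\,\mathbb E_B|\xi_i\cdot U|\big).
$$
Here $|m_1|\le C\,\mathbb E_B|\xi_i\cdot U|$. The term of $m_2$ that is linear in $U^0$ vanishes by parity, so $|m_2|\le C\,\mathbb E_B[(\xi_i\cdot U^0)^2+|\xi_i\cdot U^1|]$.

By (10), each replacement has mean error at most $C\ell^4\sqrt\alpha\,\bar\alpha^{3/2}+C/D$. Summing over $i$ proves the claim for the mean of $\Xi(H_0+\sum_i f_i)$.

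Finally, removing one $f_i$ changes $\Lambda$ by a bounded amount. By (4) and (10), it changes the variance by an amount with bounded second moment. The Efron–Stein inequality shows that $\Xi(H_0+\sum_i f_i)$ has variance $O(P)$. ∎

### C.3 A two-term formula

Write $\xi_i=G_i/|G_i|$, where the $G_i$ are the rows of a standard Gaussian matrix $G$. Put
$$
\zeta_i=\Theta G_i,\qquad \omega_i=\min(|G_i|/\sqrt D,\,2),\qquad \Sigma^G=GG^\top/D,\qquad M=P/\bar\alpha.
$$
Let $G_\perp$ be the part of $G$ orthogonal to the rows of $\Theta$. For a vector $p\in\mathbb R^P$ and for a function $p(\zeta)$, respectively, define
$$
\hat F_p=\frac1{\bar\alpha}\sum_i\omega_ip_i\,\phi(v\cdot\xi_i),\qquad \bar F_p=M\,\mathbb E\big[\omega\,p(\zeta)\,\phi(v\cdot\xi)\big].
$$
The norm $\|\cdot\|_j$ is the Gaussian $L^j$ norm for functions and the averaged $\ell^j$ norm for vectors.

Let $W\subset\mathbb R^P$ be spanned by the sample values of all monomials in $\zeta$ up to a fixed degree. Call a vector $\varrho(G)$ *isotropic* if $\varrho(OG)=O\varrho(G)$ for every rotation $O$ that fixes $W$ pointwise. Its component orthogonal to $W$ then has a uniform direction. On $W$, the two norms are equivalent by the law of large numbers. Hence $\|\varrho\|_4\le C\|\varrho\|_2$.

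**Proposition 10.** *Let $p,p'$ be fixed polynomials. Let $\tilde p=p(\zeta)+\varrho$, where $\varrho$ is isotropic and $\|\varrho\|_2\le C\min(\alpha,1/\alpha)^{1/2}$. Put $F=\hat F_{\tilde p}+\bar F_{p'}$. Then*
$$
\|\tilde p\|_4\le C,\qquad |F|\le CM,\qquad |\Xi(\beta F)|\le C\beta^4M. \tag{11}
$$
*Given $\delta,\beta_1>0$, for $\alpha$ small enough or large enough, uniformly in $0\le\beta\le\beta_1$,*
$$
\big|\Xi(\beta F)-\Xi(\beta\bar F_{p+p'})-P\,\mathbb E\chi(\beta p(\zeta)/\bar\alpha)\big|\le(\delta\beta^4+o(1))M. \tag{12}
$$

*Proof.* We have $\|\Sigma\|_{\rm op},\|\Sigma^G\|_{\rm op}\le5\bar\alpha$. Lemma 8 therefore applies to the measure $\nu$ that gives each sample mass $1/(10\bar\alpha)$ and gives the population law total mass $D/2$.

For a vector $q$, we have $\Sigma(\omega q)=(1+o(1))\Sigma^Gq$ entrywise. For a function $q$, the vector $\bar\xi$ of $\bar F_q$ lies in the row space of $\Theta$ and has norm at most $2M\|q\|_2/\sqrt D$. Also $\mathbb E(\xi\cdot e)^4\le3/D^2$ for unit $e$. These facts give
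$$
[\hat F_q]\le CM^{1/4}\big(\|q\|_4+\|\Sigma^Gq\|_4/\bar\alpha\big),\qquad[\bar F_q]\le CM^{1/4}\|q\|_4 .
$$
Both $\varrho$ and $\Sigma^G\varrho$ are isotropic, so $[\hat F_\varrho]\le CM^{1/4}\|\varrho\|_2$.

Suppose that $q$ consists of the values of a fixed function of $\zeta$. Then
$$
\Sigma^Gq=\zeta\zeta^\top q/D+G_\perp G_\perp^\top q/D .
$$
The second term is a multiple of $q$ plus a vector with uniform direction orthogonal to $q$. Hence $\|\Sigma^Gq\|_4\le C\bar\alpha\|q\|_4$, and $[\hat F_q]\le CM^{1/4}\|q\|_4$. With Lemma 8 and the boundedness of $\phi$, this proves (11).

Let $p_L$ be $p$ clipped at level $L$. We make three replacements.

1. Replace $\tilde p$ by $p_L(\zeta)$. By Lemma 8, the error is at most $C\beta^4M(\|p-p_L\|_4+\|\varrho\|_2)+o(M)$.
2. Apply Lemma 9 with $H_0=\beta\bar F_{p'}$ and $\ell=2L\beta/\bar\alpha$. This is allowed for large $L$. The error is at most $C_{L,\beta_1}\beta^4M\sqrt\alpha/\bar\alpha^{3/2}+o(M)$.
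3. Replace $p_L$ by $p$ in the two resulting terms. By Lemma 8, the error is at most $C\beta^4M\|p-p_L\|_4+o(M)$.

Choose $L$ first and then $\alpha$. This proves (12) for each $\beta$. By Lemma 8, all three terms of (12) are $O(M)$-Lipschitz on $[0,\beta_1]$, so a finite grid gives uniformity. ∎

**Determining the phase.** Below, $\tilde p$ is a positive multiple of $(c_1^2\Sigma^G+c_*^2I)^{-1}y_*(\zeta)$, and $\operatorname{Var}\hat F_{\tilde p}\asymp M$ uniformly in $\alpha$. The matrix $c_1^2\Sigma^G+c_*^2I$ differs from $K$ by $o(1)$ in operator norm, and $|y_*(\zeta)-y|=o(\sqrt P)$. After normalization, the coefficients of $\hat F_{\tilde p}$ are therefore within $o(1)$ of $s^y$. By (2) and (5), such a difference does not affect either phase. Delocalization follows from (11).

By (11) we may fix $\beta_1$, independently of $\alpha$, so that $\Lambda(\beta F)\le\frac14\beta^2\operatorname{Var}F$ for $\beta\ge\beta_1$. We then have two tests.

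- The phase is rescaled if $\Xi(\beta\hat F_{\tilde p})\le(-c\beta^4+o(1))M$ on $[0,\beta_1]$.
- The phase is condensed if $\Xi(\beta\hat F_{\tilde p})\ge cM$ for one fixed $\beta$.

### C.4 Proof of Theorem 3

**Parts 1 and 2.** For small $\alpha$, $\|\Sigma^G-I\|_{\rm op}\le C\sqrt\alpha$. Thus
$$
\tilde p=(c_1^2+c_*^2)(c_1^2\Sigma^G+c_*^2I)^{-1}y_*(\zeta)
$$
satisfies Proposition 10 with $p=y_*$ and $p'=0$. By (5), $\operatorname{Var}\hat F_{\tilde p}\asymp P=M$. Lemma 8, applied with the population measure alone, gives $|\Xi(\beta\bar F_p)|\le C\alpha^3\beta^4M$. So the phase is decided by the sign of $\mathbb E\chi(\beta y_*)$.

Let $\kappa_4$ be the fourth cumulant of $\phi(h)$. Since $|\chi(t)|\le Ct^4$, dominated convergence gives
$$
\beta^{-4}\,\mathbb E\chi(\beta y_*)\to\kappa_4\,\mathbb Ey_*^4/24\qquad(\beta\to0).
$$
This proves part 2.

In part 1, put $\sigma^2=\mathbb E\phi(h)^2$. By concavity, the centered function $\phi(h)^2-\sigma^2h^2$ changes sign once as $|h|$ grows, from positive to negative. For $j\ge2$, the difference $\phi^{2j}-(\sigma h)^{2j}$ is this function times a strictly increasing function of $|h|$. Its mean is therefore negative.

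It follows that $\kappa_4<0$ and that $\chi(t)<0$ for $t\ne0$. By continuity, $\mathbb E\chi(\beta y_*)\le-c\beta^4$ on $[0,\beta_1]$, which proves part 1.

**Part 3.** Let $\tau(F_s)\le1$, so that $|s|\le2/c_*$. Applying (1) to $\mu=\mathcal N(\sqrt D\,\Theta^\top m,I)$ gives
$$
\Big|\sum_is_i\operatorname{erf}(\sqrt k\,m\cdot z_i)\Big|\le\sqrt D\,|m| .
$$
All odd Taylor coefficients of erf are non-zero. Differentiating at $m=0$ shows that $y_*$ lies in the closed span of these ridge functions in Gaussian $L^2$. Approximating $y_*$ to accuracy $\eta$ gives $\|y\|_*\le C_\eta\sqrt D+C\eta\sqrt P$. For large $\alpha$, Theorem 1 thus places $\langle f\rangle$ in the ball $\{\|f\|_*\le C\eta\sqrt P\}$.

If $F$ is odd and $\mathbb Ee^{F^2/a^2}=Z$, comparing power series gives $\tau(F)^2\le Za^2$. Take a vector $\varsigma$ of independent random signs and $a^2=4P\|\phi\|_\infty^2$. Then $\mathbb E_\varsigma\mathbb E_ve^{F_\varsigma^2/a^2}\le\sqrt2$, so $\mathbb E_\varsigma\tau(F_\varsigma)\le C\sqrt P$.

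The ball therefore has Rademacher complexity at most $C\eta$. By symmetrization and contraction, the expected largest gap between test and training $L^1$ error on the ball is at most $C\eta+o(1)$. The training error of $\langle f\rangle$ vanishes by Theorem 1. Markov's inequality and $\eta\to0$ finish the proof. ∎

### C.5 Proof of Theorem 4

**Kernel coefficients.** Now $\bar\alpha=\alpha$ and $M\sim D$. Put
$$
\theta=-a/b,\qquad p=\zeta-\theta\,\mathrm{He}_3(\zeta),\qquad \tilde p=\alpha(\Sigma^G+bI)^{-1}y_*(\zeta).
$$
Since $\zeta\cdot p/P\to1$,
$$
y_*(\zeta)-(\Sigma^G+bI)\frac p\alpha=\Big(o(1)-\frac b\alpha\Big)\zeta-\frac{G_\perp G_\perp^\top p}{\alpha D}.
$$
This vector has $\|\cdot\|_2\le C/\sqrt\alpha$, because $|G_\perp^\top p|\le2\sqrt D|p|$. It lies in the column space of $G$, where $\Sigma^G\succeq\alpha/2$ for large $\alpha$. Hence $\|\tilde p-p\|_2\le C/\sqrt\alpha$, and Proposition 10 applies.

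The linear part of $\hat F_{\tilde p}$ along the teacher gives $\operatorname{Var}\hat F_{\tilde p}\ge cD$. Its Lipschitz constant gives the matching upper bound. The $\chi$-term in (12) is $O(\beta^4D/\alpha^3)$, so only the population term matters.

**Population term.** Let $m=\Theta v/\sqrt D$ and $q=|v_\perp|^2/D$. This pair obeys a large deviation principle with speed $D$ and rate
$$
I=\tfrac12(m^2+q-1-\ln q).
$$
The bounded function $\bar F_p/D$ converges, locally uniformly in $(m,q)$, to $\Phi=\mathbb E[p(\zeta)\phi(m\zeta+\sqrt q\,h)]$. In the Hermite expansion of $\operatorname{Var}\bar F_p$, the terms of degree at least three total $O(D^{1/2})$. Thus $\operatorname{Var}\bar F_p=(c_1^2+o(1))D$, and likewise $\operatorname{Var}\bar F_{\mathrm{He}_3}=o(D)$. Varadhan's lemma gives
$$
\Xi(\beta\bar F_p/c_1)/D\to\sup_{m,q}\{\beta\Phi/c_1-I\}-\beta^2/2 . \tag{13}
$$

Put $V=1+2k(m^2+q-1)$ and $r=2km^2/V\in[0,1)$. For a centered Gaussian argument of variance $m^2+q$, erf satisfies $\mathbb E\phi'=c_1V^{-1/2}$ and $\mathbb E\phi'''=-2kc_1V^{-3/2}$. Gaussian integration by parts gives
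$$
\frac{\Phi^2}{c_1^2}=\frac{r(1+\theta r)^2}{2k}.
$$
In the variables $(r,q)$,
$$
2I=\frac r{2k(1-r)}-\frac{1-q}{1-r}-\ln q .
$$
This is smallest at $q=1-r$, where it equals $l^2:=rY(r)/(2k)$. The supremum in (13) is therefore
$$
\sup_{0\le r<1}\Big\{\beta l\,\frac{|1+\theta r|}{\sqrt{Y(r)}}-\frac{l^2}2\Big\}. \tag{14}
$$

The expansion $Y(r)=1+(1-k)r+(1-\tfrac43k)r^2+\cdots$ has positive coefficients, and $1-\frac43k>\frac14$. For $\theta\ge0$, the inequality $(1+\theta r)^2\le Y(r)$ thus holds for all $r$ exactly when $\theta\le(1-k)/2$. For $\theta<0$, it holds exactly when $|\theta|\le a_+/b$. Together these conditions read $-a_-\le a\le a_+$.

**Inside the interval.** Let $-a_-<a<a_+$. The inequality is then strict for $r>0$ and strict to first order at $r=0$. Also $Y(r)\to\infty$ as $r\to1$. Hence
$$
|1+\theta r|/\sqrt{Y(r)}\le1-c\min(l^2,1).
$$
Treating $l\le\beta/2$ and $l>\beta/2$ separately bounds (14) by $\beta^2/2-c\min(\beta^4,\beta^2)$. By (12), the phase is rescaled.

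Theorem 2 gives $\langle f\rangle-f_K\to0$ in $L^2$. The cubic coefficient of $f_K$ vanishes, by Cauchy–Schwarz and $\operatorname{Var}\bar F_{\mathrm{He}_3}=o(D)$. So $\mathcal L_3\to0$.

**Outside the interval.** Some $r$ has $|1+\theta r|>\sqrt{Y(r)}$. At $\beta=l$, (14) then exceeds $\beta^2/2$. By (12), the phase is condensed. Theorems 1 and 2 give $\|\langle f\rangle\|_*\le(1-c)\|y\|_K$, where $c$ may now depend on $\alpha$.

To see that this gain comes from learning the cubic term, take
$$
F=\hat F_{\tilde p}+\bar F_{\theta\mathrm{He}_3}.
$$
Here $p+p'=\zeta$, which is the interior case $\theta=0$. Equations (11)–(14) therefore give $\tau(F)^2=(1+o(1))\operatorname{Var}F$. Writing $\sigma^2=\operatorname{Var}\hat F_{\tilde p}$, we also have $\operatorname{Var}F=(1+o(1))\sigma^2$.

Test $\langle f\rangle$ against the signed measure that defines $F$. By approximate interpolation, the sample part contributes $(1+o(1))\sigma\|y\|_K$. Hence
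$$
(1+o(1))\,\sigma\|y\|_K+\theta M\,\mathbb E\big[\omega\,\mathrm{He}_3(\zeta)\langle f\rangle\big]\le(1-c+o(1))\,\sigma\|y\|_K .
$$
Since $\sigma\|y\|_K\asymp D$, we obtain $-\theta\,\mathbb E[\omega\,\mathrm{He}_3(\zeta)\langle f\rangle]\ge c'>0$.

The bound $\tau(G)\le C$ for the test functionals of Appendix B.2 shows that $\langle f\rangle$ is bounded in $L^2$. We may thus replace $\omega\,\mathrm{He}_3(\zeta)$ by $\mathrm{He}_3(z)$ at a cost $o(1)$. Since $-\theta$ has the sign of $\epsilon$, the learnability $\mathcal L_3$ is bounded below by a positive constant. ∎
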